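# Eliciting Effort in Public: The Limits of Sequential Peer Prediction with Bounded Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peer prediction pays a rater by comparing her report with the reports of others. We determine how much it can learn about a product when raters arrive in sequence and read earlier ratings. A signal costs $c$, the standard deviation of a transfer is at most $B$, and at most $k$ reports are kept sealed at any time. All other communication is public. There are finitely many signals, and the prior has a regular density on a convex set of signal distributions, as the uniform prior does. For large $B/c$, the least mean squared error over all mechanisms and all equilibria is of order $1/(k+\sqrt{k+1}\,B/c)$. If transfers could depend on true quality, it would be of order $1/(k+(B/c)^2)$. When nothing is sealed, nobody works in any pure-strategy equilibrium, however large the stakes and even though the sequence of raters never ends. The optimal order is then attained by an equilibrium in which late raters work with vanishing probability.

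## 1 Introduction

Ratings are collected so that people can read them. A shopping site posts each review as it arrives, and an open journal shows each referee report to the next referee. The people asked to evaluate a product therefore usually know what others have said. As the record grows, it becomes easier to write a plausible review without examining the product.

Miller, Resnick, and Zeckhauser (2005), henceforth MRZ, showed how to reward evaluations when quality is never observed. The center scores each report by how well it predicts another, and scales up the score until effort pays. For raters who arrive in sequence, MRZ score each against her successor. They observe that a finite sequence can unravel from its end, and they repair this by sealing the reports of a small ring of raters. An infinite sequence seems to need no repair, since it has no last rater.

That reasoning leaves the scale of transfers unrestricted. In practice a rater can be exposed to only so much risk. We ask what a rating system can learn under such a limit, and how much secrecy it needs. Let $R$ be the ratio of the stake to the cost of effort, and let $k$ be the number of reports that may be sealed at once. For finitely many signals, a regular prior on a convex set of types, and large $R$, the best attainable precision (the reciprocal of mean squared error) has the following order.

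| | Nothing sealed, pure strategies | Nothing sealed, any strategies | $k\ge1$ sealed, any strategies |
|---|---|---|---|
| Transfers may use true quality | $R^2$ | $R^2$ | $k+R^2$ |
| Transfers use reports only | nothing is learned | $R$ | $k+\sqrt{k}\,R$ |

Thus an infinite sequence unravels too. One sealed report stops the collapse, and so does suitably randomized effort. Even then the center obtains only the square root of the precision that verification would allow. The reason is that some working rater must face a record that is almost as precise as any a working rater ever faces. We show that for her, all the unseen reports together are worth only about $k+1$ signals. Her incentive constraint limits the whole system.

Several lines of work are related. Jurca and Faltings (2006) and Azrieli (2021) minimize the cost of paying raters by mutual comparison, and Rahman (2012) studies how to motivate a monitor whom nobody monitors. Srinivasan, Karger, and Chen (2023) design a public sequential market without verification that stops at random and uses its final participant as the reference. Burguet and Vives (2000) and Ali (2018) show how public information affects costly learning by agents who care about their own decisions. Gershkov and Szentes (2009) sustain costly learning in a committee by hiding its history. Smith, Sørensen, and Tian (2021) use transfers based on a successor's action to implement efficient social learning, and Ye (2026) studies how a later decision should enter the pay of an analyst whose effort is hidden. To our knowledge, no earlier work bounds what all sequential peer-prediction mechanisms can learn, or shows that an infinite sequence of raters unravels.

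We borrow several devices. The rings are those of MRZ. Bets priced at the prior are the V-shaped scores of Hartline, Li, Shan, and Wu (2020). Searches for opposite kinds of news can hold a belief still, as in Che and Mierendorff (2019). That posteriors can concentrate along every history, and not merely almost surely, is the theme of Diaconis and Freedman (1990).

Section 2 presents the model and the main results. Section 3 considers discrete types and normal signals, and discusses limitations. Section 4 concludes. Proofs not given in the text are in Appendix A.

## 2 A Model of Rating in Public

There is a finite set $S$ of $M$ signals. As in MRZ's Section 3.4, we identify a product's type with the distribution $q=(q_s)_{s\in S}$ of the signals it generates. Signals are independent given $q$. The common prior over types is $\mu$.

**Definition:** The prior is *regular* if the following conditions hold.

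1. Its support $\Theta$ is a compact convex set of dimension $d\ge1$.
2. Its density on $\Theta$ is $p=p_0p_1$, where $p_0$ is log-concave and $p_1$ is Lipschitz and strictly positive on $\Theta$.
3. Every signal has positive probability, and no two signals have proportional probabilities throughout $\Theta$.

Densities and interiors are taken in the affine hull of $\Theta$. Examples are any positive Lipschitz density on the simplex and any Dirichlet prior with parameters at least one. Condition 3 plays the part of MRZ's stochastic relevance. We assume regularity throughout Section 2. The letters $C$ and $\gamma$ denote positive constants that depend only on the prior and may change from line to line.

Raters $1,2,\dots$ act once each, in order. A rater sees the public *record*. She privately decides whether to *work*, which costs $c>0$ and reveals a signal. She then files a report from a countable set that includes $S$ and a blank. A report filed without working is *blind*. She maximizes her expected transfer less her cost.

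Between raters, the center may add to the record by publishing earlier reports, with their dates, and by making announcements from a countable set. These decisions may be random, but they depend only on the record so far. An unpublished report is *sealed*. The mechanism has *backlog* $k$ if at most $k$ earlier reports are sealed whenever a rater acts. A transfer may be any measurable function of all reports and announcements, past and future, sealed or not.

An equilibrium is a Bayesian Nash equilibrium with finite expected transfers. It has *stakes at most* $B$ if, at every record of positive probability, the transfer from any blind report has standard deviation at most $B$. Transfers confined to $[0,B]$ satisfy this condition, and all our constructions use such transfers. Write $R=B/c$.

For a belief $\nu$ about $q$, let $m(\nu)=E_\nu q$ and $V(\nu)=E_\nu|q-m(\nu)|^2$. Let $m_\infty$ and $V_\infty$ be the mean and variance given all reports and announcements. The center's mean squared error is $EV_\infty$.

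A rater's strategy at a given record determines the probability $\sigma(a|s)$ that she reports $a$ when her signal, seen or unseen, is $s$. The *likelihood* of her report is

$$\ell_a(q)=\sum_s\sigma(a|s)\,q_s .$$

It is nonnegative and affine, and it is constant if she never works. Her belief is the prior multiplied by the likelihoods of the published reports, since sealed contents have not affected the record. Call a belief *reachable* if it is the prior multiplied by finitely many nonzero likelihoods and normalized. Nonzero likelihoods are positive on the interior of $\Theta$, so the same histories are possible under almost every type.

Call a record *active* if it has positive probability and the rater who sees it works with positive probability. At such a record, let $G_a(q)$ be her expected transfer from report $a$ when the type is $q$. Let $\sigma^w$ and $\ell^w_a$ be her reporting strategy and its likelihoods conditional on working.

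**Lemma 1:** *At an active record with belief $\nu$,*

$$c\ \le\ \sum_a \operatorname{Cov}_\nu(\ell_a^w,G_a)\ \le\ M\sup_a\big|\operatorname{Cov}_\nu(q,G_a)\big|\ \le\ MB\sqrt{V(\nu)},\tag{1}$$

*where $a$ ranges over the reports that the rater may file after working.*

**Proof of Lemma 1:** Working yields $\sum_aE_\nu[\ell^w_aG_a]-c$. She could instead file each $a$ blindly with probability $E_\nu\ell_a^w$. Comparing the two gives the first inequality. The second holds because $\sum_{a,s}\sigma^w(a|s)=M$. The third is Cauchy–Schwarz, since $G_a$ is a conditional expectation of a transfer whose standard deviation is at most $B$. ∎

As an example, let there be two signals, $h$ and $l$, and let $t=q_h$ be uniform on $[0,1]$. After any $n$ honest reports, $V\le 1/(2(n+3))$. By (1), nobody works once $2R^2$ honest reports have been published.

### 2.1 The Base Case: Immediate Publication

Suppose that $k=0$ in the example, and that each rater either works and reports honestly or files a blank. The number of workers is then bounded across all histories. Consider a worker with the greatest possible number of working predecessors. Nobody will work after her, so her signal is useless to her, and she should not work. The argument extends to arbitrary reporting strategies and to all regular priors.

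**Proposition 1:** *Let the prior be regular, let $k=0$, and consider an equilibrium with stakes at most $B<\infty$. If the probability of working is bounded away from zero across active records, then there are no active records. In particular, nobody works in any pure-strategy equilibrium.*

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A density on the line equal to $e^{-ny^2/2}$ times a log-concave function has variance at most $1/n$ (Brascamp and Lieb, 1976).

**Proof of Proposition 1:** Suppose there is an active record, and that the probability of working at every active record is at least $w_0>0$. Multiplying the first inequality of (1) by that probability gives

$$\sum_a\operatorname{Cov}_\nu(\ell_a,G_a)\ge w_0c .$$

Let $n_a=\max_s\sigma(a|s)$. Since $\sum_an_a\le M$, there is a report $a$ with $n_a>0$ whose normalized likelihood $\lambda=\ell_a/n_a$ satisfies $\operatorname{Cov}_\nu(\lambda,G_a)\ge w_0c/M$.

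This has two consequences. First, $\lambda$ has standard deviation at least $\delta=w_0/(MR)$ under $\nu$. Second, $G_a$ is not constant. As no earlier report is sealed, some active record must follow the report $a$. Otherwise everything that happened later would be independent of $q$.

Repeating the step gives an infinite chain of active records with beliefs $\nu_n$ and normalized likelihoods $\lambda_n$. Each $\lambda_n$ has coefficients in $[0,1]$, has standard deviation at least $\delta$ under $\nu_n$, and is a factor of every later belief. Pass to a subsequence along which the coefficients converge, and let $\bar\lambda_n$ be the average of its first $n$ terms.

The function $e^{n\bar\lambda_n^2/2}\prod_{i\le n}\lambda_i$ is log-concave. Indeed, because $\lambda_i\le1$, the second derivative of its logarithm in any direction $x$ is

$$n(\nabla\bar\lambda_n\cdot x)^2-\sum_{i\le n}\frac{(\nabla\lambda_i\cdot x)^2}{\lambda_i^2}\ \le\ 0 .$$

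Hence the density of $\nu_{n+1}$ is $p_1e^{-n\bar\lambda_n^2/2}$ times a log-concave function. Since $p_1$ lies between positive constants, the two facts above give $\operatorname{Var}_{\nu_{n+1}}(\bar\lambda_n)\le C/n$. But $\lambda_{n+1}-\bar\lambda_n\to0$ uniformly. The standard deviation of $\lambda_{n+1}$ under $\nu_{n+1}$ therefore tends to zero, a contradiction. ∎

### 2.2 How Much Can Be Learned

Proposition 1 leaves two ways to obtain effort. The center can seal some reports, or raters can work with vanishing probabilities. Our main result gives the limit of both.

Let $L(k,R)$ be the infimum of $EV_\infty$ over all mechanisms with backlog $k$ and all their equilibria with stakes at most $B=Rc$. Define $L^{\mathrm{ver}}(k,R)$ in the same way, but allow transfers to depend on $q$ as well. In both cases $q$ is estimated from reports alone.

**Proposition 2:** *For every regular prior there are positive constants $\gamma$, $C$, and $R_0$ such that, for all $k\ge0$ and $R\ge R_0$,*

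$$\frac{\gamma}{k+\sqrt{k+1}\,R}\ \le\ L(k,R)\ \le\ \frac{C}{k+\sqrt{k+1}\,R},$$

$$\frac{\gamma}{k+R^2}\ \le\ L^{\mathrm{ver}}(k,R)\ \le\ \frac{C}{k+R^2}.$$

*The upper bounds are attained with transfers in $[0,B]$. Except for $L(0,R)$, they are attained in pure strategies with honest reporting.*

We prove the lower bounds here and the upper bounds in Sections 2.3 and 2.4. Counting workers will not give the lower bound, because a general equilibrium can contain infinitely many faintly informative reports. We follow the precision of beliefs instead. The next lemma shows that a single report has little effect on a concentrated belief, whatever reports produced that belief.

**Lemma 2:** *Let $K$ be a compact subset of the interior of $\Theta$. There are $v_0>0$ and $C$, depending on $K$ and the prior, such that every reachable belief $\nu$ with mean $m\in K$ and variance $V\le v_0$ has these properties:*

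*(a) $\big|E_\nu[(q-m)|q-m|^2]\big|\le CV^2$ and $E_\nu|q-m|^4\le CV^2$.*

*(b) Deleting one likelihood from $\nu$ changes its mean by at most $CV$ and its variance by at most $CV^2$.*

**Proof of Proposition 2, lower bounds:** Take $R\ge1$. If no record is active, then $EV_\infty=V(\mu)$ and we are done. Assume that some record is active.

*Step 1: One report adds a bounded amount of precision.* Fix a smooth function $\psi$ with values in $[0,1]$, not identically zero, whose support $K$ is a compact subset of the interior of $\Theta$. Define

$$N(\nu)=\frac{\psi(m(\nu))}{V(\nu)} .$$

Let $\nu^-$ be a reachable belief $\nu$ with one likelihood deleted. We claim that, for a constant $A$,

$$N(\nu)\le N(\nu^-)+A.\tag{2}$$

This is immediate if $N(\nu)\le1/v_0$. Otherwise $m\in K$ and $V\le v_0$. Lemma 2(b) then gives

$$N(\nu^-)\ \ge\ \frac{\psi(m)-CV}{V(1+CV)}\ \ge\ N(\nu)-2C,$$

which proves the claim.

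*Step 2: Final precision is controlled by precision at active records.* Let $N^*$ be the supremum of $N$ over active records. By (1), $N^*\le(MR)^2$. Set

$$\bar N=N^*+A(k+1).$$

Take any finite history of positive probability, including its sealed reports, and consider the last active record in it. The posterior given the whole history differs from the belief at that record by at most $k+1$ nonconstant likelihoods: those of the reports then sealed, and that of the rater then acting. By (2), it satisfies $N\le\bar N$. A history with no active record leaves the prior unchanged. The bound holds there too, since the prior is the belief at any first active record.

Martingale convergence now gives

$$\psi(m_\infty)\le\bar N\,V_\infty\quad\text{almost surely.}\tag{3}$$

Expanding $\psi$ around $m_\infty$ shows that $E\psi(q)\le E\psi(m_\infty)+C\,EV_\infty$. Therefore

$$EV_\infty\ \ge\ \frac{E\psi(q)}{\bar N+C}.\tag{4}$$

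Nothing so far has required transfers to depend on reports alone. Since $\bar N\le C(k+R^2)$, the lower bound on $L^{\mathrm{ver}}$ follows.

*Step 3: Little is learned after a nearly most precise active record.* Choose an active record whose belief $\nu$ has $N_0=N(\nu)\ge N^*-1$. We will show that $N_0\le C\sqrt{k+1}\,R$, so we may assume that $N_0$ exceeds a large constant. Then $m\in K$ and $V=\psi(m)/N_0\le1/N_0$, and Lemma 2 applies.

Fix a report $a$ that the rater may file after working. Let $E_a$ denote equilibrium expectation given the record and this report. Under $E_a$, the density of $q$ relative to $\nu$ is

$$\frac{\ell_a(q)}{\ell_a(m)}=1+u\cdot(q-m).$$

Here $|u|\le C$, because $\ell_a$ is nonnegative on a ball of fixed radius around $m$. It follows that $|E_aq-m|\le CV$. By Lemma 2(a), also $E_a|q-m|^2\le V+CV^2$.

Let $D^2=E_a|m_\infty-m|^2$. Since $E_am_\infty=E_aq$, expanding $\psi$ around $m$ gives

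$$E_a\psi(m_\infty)\ge\psi(m)-CV-CD^2 .$$

Combining this with (3),

$$
\begin{aligned}
D^2&=E_a|q-m|^2-E_aV_\infty\\
&\le V+CV^2-\frac{\psi(m)-CV-CD^2}{\bar N}\\
&\le\psi(m)\Big(\frac1{N_0}-\frac1{\bar N}\Big)+\frac{C}{N_0^2}+\frac{CD^2}{N_0}.
\end{aligned}
$$

Now $\bar N-N_0\le1+A(k+1)$, and the last term is at most $D^2/2$ when $N_0$ is large. Hence

$$D\le\frac{C\sqrt{k+1}}{N_0}.\tag{5}$$

*Step 4: That rater must still want to work.* Let $\tau$ be her transfer after report $a$, less its expectation when $a$ is filed blindly. Center $G_a$ by the same constant. The bound on stakes gives $E_\nu G_a^2\le B^2$. It also gives $E_a\tau^2\le CB^2$, because the equilibrium law has the bounded density $1+u\cdot(q-m)$ relative to the law after a blind report. We have

$$\operatorname{Cov}_\nu(q,G_a)=E_a[(q-m)\tau]-E_\nu\big[(q-m)\,(u\cdot(q-m))\,G_a\big].$$

Because $\tau$ depends only on reports and announcements, the first term equals $E_a[(m_\infty-m)\tau]$. Its norm is at most $CBD$. The second term has norm at most $CBV$, by Cauchy–Schwarz and Lemma 2(a).

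These bounds are uniform in $a$, so (1) and (5) yield $c\le CB\sqrt{k+1}/N_0$. Thus $\bar N\le C(k+\sqrt{k+1}\,R)$, and (4) completes the proof. ∎

The limit is not only one on average. We may choose $\psi$ to equal one on any given compact subset of the interior of $\Theta$. By (3), the lower bound then holds almost surely whenever the final estimate lies in that subset, with a constant that depends on the subset.

### 2.3 Sealing Reports

The constructions use a simple transfer. Suppose a rater with belief $\nu$ can be scored against an honest reference report that she has not seen. Suppose also that $g\in[0,1]$ is a function of other reports whose conditional mean $G(q)$ does not depend on her own report. After she reports $s$, pay her $B/2$ times the sum of two terms:

1. The bet $g$ if $\operatorname{Cov}_\nu(q_s,G)>0$, and the constant $E_\nu G$ otherwise.
2. The quadratic score $1-\frac12|e-E_\nu[q\mid s]|^2$, where $e$ is the indicator vector of the reference report.

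Reports outside $S$ earn zero. The transfer lies in $[0,B]$.

The first term selects whichever option a rater with signal $s$ prefers, and every blind report earns $E_\nu G$ from it. The second term makes honesty strictly optimal. To see this, suppose $E_\nu[q\mid s]=E_\nu[q\mid s']$. Then $q_s/m_s-q_{s'}/m_{s'}$ is orthogonal to every coordinate of $q$, and hence to itself, which regularity excludes for $s\ne s'$. Working and reporting honestly therefore raises her expected transfer above that of any blind report by at least

$$\frac B2\max_s\operatorname{Cov}_\nu(q_s,G).\tag{6}$$

We also need to know that the variance of a belief does not come only from rare events.

**Lemma 3:** *There is $\epsilon_0>0$ such that, for every reachable $\nu$, every affine function $y$ that is not constant on $\Theta$, and every number $z$,*

$$\nu\Big(|y-z|\le\epsilon_0\sqrt{\operatorname{Var}_\nu y}\Big)\le\tfrac14 .$$

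*Moreover, updating $\nu$ on one honest report leaves a variance of at least $\gamma V(\nu)$.*

**Proof of Proposition 2, upper bounds other than on $L(0,R)$:** Let $k\ge1$. Group the raters into rings of $k+1$, and publish a ring's reports when it is complete. All members of a ring share a belief $\nu$. Choose a signal $s$ with $\operatorname{Var}_\nu q_s\ge V/M$. For each member, let $X$ count the reports of $s$ by the other $k$ members, and take

$$g=\Phi\Big(\frac{X-km_s}{\sqrt k}\Big),$$

where $\Phi$ is the standard normal distribution function.

When the others are honest, $G$ is an increasing function of $t=q_s$, with

$$G'(t)=k\,E\Big[\Phi\Big(\frac{X'+1-km_s}{\sqrt k}\Big)-\Phi\Big(\frac{X'-km_s}{\sqrt k}\Big)\Big],\qquad X'\sim\mathrm{Bin}(k-1,t).$$

If $|t-m_s|\le1/\sqrt k$, Chebyshev's inequality puts both arguments of $\Phi$ in $[-4,4]$ with probability at least $3/4$. Hence $G'(t)\ge\gamma\sqrt k$ on that range. By monotonicity and Lemma 3,

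$$\operatorname{Cov}_\nu(q_s,G)=E_\nu\big[(t-m_s)(G(t)-G(m_s))\big]\ \ge\ \gamma\min\{\sqrt k\,V,\sqrt V\}.$$

By (6), every member strictly prefers honest effort as long as $\min\{\sqrt k\,V,\sqrt V\}\ge C/R$. Run rings until this condition first fails. After that, pay nothing and let raters file blanks.

The expected variance after $n$ honest reports is at most $1/n$, which bounds the error of the empirical frequencies. The process therefore stops almost surely, with

$$V_\infty\le C\max\Big\{\frac1{\sqrt k\,R},\frac1{R^2}\Big\}.$$

This is the required bound when $k\le R^2$. When $k>R^2$, it suffices that the first ring runs, as it does for $R\ge R_0$. Then $EV_\infty\le1/(k+1)$.

For $L^{\mathrm{ver}}$, use groups of $k+1$ for any $k\ge0$. Pay only the first term of the transfer, with $g=\mathbf 1\{q_s>m_s\}$. Honesty is optimal, and Lemma 3 gives $\operatorname{Cov}_\nu(q_s,g)=\frac12E_\nu|q_s-m_s|\ge\gamma\sqrt V$. Groups can thus be run until $V\le C/R^2$. Again the first group ensures that $EV_\infty\le1/(k+1)$. ∎

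### 2.4 Ending Without a Last Rater

When nothing is sealed, each rater can be scored against her successor while the variance exceeds a multiple of $1/R$. The difficulty is to stop. The next lemma supplies the missing final reference report. It is produced by a stream of raters who work so rarely that their silence, however long it lasts, reveals almost nothing.

For $T\subseteq S$, write $q(T)=\sum_{s\in T}q_s$.

**Lemma 4:** *Let $\nu$ be a reachable belief with $V(\nu)>M/R$. For every sufficiently small $\epsilon>0$ there is a continuation equilibrium with $k=0$ and transfers in $[0,B]$ in which, almost surely, exactly one nonblank report is filed. Given $q$, that report is $s$ with probability $q_s+O(\epsilon)$, uniformly in $q$.*

**Proof of Lemma 4:** Choose $T^*$ to maximize $\operatorname{Var}_\nu q(T)$, and call the maximum $v$. Then $v\ge V(\nu)/M>1/R$. Let $T$ be either $T^*$ or its complement. Moving one signal into or out of $T^c$ cannot raise the variance of $q(T^c)$, so

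$$\operatorname{Cov}_\nu(q_s,q(T^c))\ \begin{cases}\le-\tfrac12\operatorname{Var}_\nu q_s&\text{if }s\in T,\\[2pt] \ge\ \tfrac12\operatorname{Var}_\nu q_s&\text{if }s\notin T.\end{cases}\tag{7}$$

*Strategies.* Round $j=1,2,\dots$ has two raters. The first is assigned $T=T^*$ and the second its complement. Each works with probability $w_j=\epsilon j^{-2/3}$. She reports her signal if she has worked and it lies in her set $T$. Otherwise she files a blank. The first nonblank report is *final*: later raters are paid nothing and file blanks.

*The final report.* Let $x=q(T^*)$. A round produces two blanks with probability

$$(1-w_jx)(1-w_j(1-x))=(1-w_j)\Big(1+\frac{w_j^2\,x(1-x)}{1-w_j}\Big).\tag{8}$$

Since $\sum w_j=\infty$, a final report arrives almost surely. Round $j$, once reached, produces the report $s$ with probability between $(1-\epsilon)w_jq_s$ and $w_jq_s$. So from the start of any round, the final report is $s$ with probability $q_s+O(\epsilon)$. Starting in the middle of a round adds an error of at most $\epsilon$.

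*Beliefs.* The factor $1-w_j$ in (8) does not depend on $q$, and $\sum w_j^2\le4\epsilon^2$. After any number of blanks, the public belief $\nu'$ therefore has density $1+O(\epsilon)$ relative to $\nu$. All these error bounds are uniform over dates.

*Transfers.* Consider a rater with set $T$ and belief $\nu'$. Let $G(q)=q(T^c)+O(\epsilon)$ be the probability that the final report lies in $T^c$ if she files a blank. For a blank, pay her an amount $b$ when that event occurs and zero otherwise. For any other report, pay her $b\,E_{\nu'}G$.

If she does not work, she is indifferent among all reports. If she sees $s$, her gain from filing a blank has the sign of

$$\operatorname{Cov}_{\nu'}(q_s,G)=\operatorname{Cov}_\nu(q_s,q(T^c))+O(\epsilon).$$

If $q_s$ is constant, this covariance is exactly zero. Otherwise, by (7), it is negative for $s\in T$ and positive for $s\notin T$ once $\epsilon$ is small. Her prescribed reports are therefore optimal.

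Working raises her expected transfer by

$$b\sum_{s\notin T}\operatorname{Cov}_{\nu'}(q_s,G)=b\,(v+O(\epsilon)).$$

Choose her $b$ to make this exactly $c$. Since $v>c/B$, we have $b<B$ for small $\epsilon$. She is then willing to work with probability $w_j$. ∎

**Proof of Proposition 2, upper bound on $L(0,R)$:** Fix a large constant $C_1$, and take $R_0$ large enough that $V(\mu)\ge C_1/R_0$. While the public variance is at least $C_1/R$, each rater works and reports honestly. When it first falls below that level, it still exceeds $M/R$, by Lemma 3 and the choice of $C_1$. At that point begin the continuation of Lemma 4.

Pay each rater of the first phase by the transfer of Section 2.3. Her reference is the next nonblank report, and $g$ indicates that this report equals a signal $s$ chosen so that $\operatorname{Var}_\nu q_s\ge V/M$. If the reference had distribution exactly $q$, honesty would be strictly optimal, and by (6) working would be worth at least $BV/(2M)>c$.

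These are finitely many strict inequalities. They survive if any continuation that immediately follows her report uses a small enough $\epsilon$. The first phase ends almost surely, and later reports cannot increase expected variance. Hence $EV_\infty\le C_1/R$. ∎

In the example, the closing raters alternate. One occasionally examines the product and speaks only if she likes it. The next occasionally examines it and speaks only if she dislikes it. Each silent rater is betting that the eventual verdict will come from the other side.

## 3 Issues in Practical Application

### 3.1 Discrete Types

MRZ suggest approximating a continuum of qualities by finitely many types. For the question of effort under immediate publication, the approximation changes the answer.

**Proposition 3:** *Let there be two signals, and let $t=q_h$ have any prior whose support is a compact subset of $(0,1)$. Let $k=0$. There is a mechanism with a pure-strategy equilibrium in which stakes are bounded and someone works if and only if the support is not an interval. (A single point counts as an interval.)*

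A gap allows conflicting reports to keep two distinct explanations alive indefinitely, so no worker need be last. Without a gap, conflicting reports eventually establish that quality is intermediate.

For instance, MRZ's example has $t\in\{.45,.85\}$, and it supports honest effort with bounded stakes. Now mix in a uniform distribution on $[.45,.85]$ with any positive weight, however small. Then no pure-strategy equilibrium with bounded stakes involves any effort.

### 3.2 Normally Distributed Signals

Suppose quality is normal with precision $\theta_0>0$, and a signal is quality plus standard normal noise. Reports are now real numbers or blanks. Call an equilibrium *honest* if, at each record, the rater either works for certain and reports her signal, or files a blank without working. Within this class the same limit appears.

**Proposition 4:** *In the normal model with backlog $k$, an honest equilibrium with stakes at most $B$ almost surely has at most $\sqrt k\,R+k+1$ workers. If $k=0$, it has none.*

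### 3.3 Limitations

The bounds of Proposition 2 match up to constants that depend on the prior, and we have not optimized those constants. They concern the total squared error in $q$, not each coordinate separately. They do not cover types that lie on a curve in the simplex, or arbitrary equilibria of the normal model. There, coarse reports can produce beliefs with several modes, and we do not know the exact rate.

The center has no private channel to raters and does not leak sealed contents. Some restriction of this kind is needed for publication to have meaning, since a private code would let raters publish reports that only the center could read. Partial disclosure of a large sealed stock is a separate design problem.

The constructions assume patient raters and a common prior, and they have other equilibria in which nobody works. Lemma 4 also relies on exact indifference, and so on knowledge of $c$. A designer who can seal one report obtains the same order of accuracy with strict incentives.

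## 4 Conclusion

With bounded stakes and a regular prior, an endless supply of future raters cannot replace verification. The accuracy of a public rating system is set by the working rater who faces the most precise record, and she can be checked against little more than the sealed reports.

This gives a designer a rate of exchange between stakes and secrecy. In the range $1\le k\le(B/c)^2$, attainable precision is of order $\sqrt k\,B/c$. Peers match verification in order of magnitude only when the backlog reaches the order of $(B/c)^2$, at which point the center is able to seal a constant fraction of all the reports it needs.

## References

Ali, S. N. (2018): "Herding with Costly Information," *Journal of Economic Theory*, 175, 713–729.

Azrieli, Y. (2021): "Monitoring Experts," *Theoretical Economics*, 16, 1313–1350.

Brascamp, H. J., and E. H. Lieb (1976): "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366–389.

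Burguet, R., and X. Vives (2000): "Social Learning and Costly Information Acquisition," *Economic Theory*, 15, 185–205.

Che, Y.-K., and K. Mierendorff (2019): "Optimal Dynamic Allocation of Attention," *American Economic Review*, 109, 2993–3029.

Diaconis, P., and D. Freedman (1990): "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Annals of Statistics*, 18, 1317–1327.

Gershkov, A., and B. Szentes (2009): "Optimal Voting Schemes with Costly Information Acquisition," *Journal of Economic Theory*, 144, 36–68.

Hartline, J. D., Y. Li, L. Shan, and Y. Wu (2020): "Optimization of Scoring Rules," arXiv:2007.02905.

Jurca, R., and B. Faltings (2006): "Minimum Payments that Reward Honest Reputation Feedback," *Proceedings of the 7th ACM Conference on Electronic Commerce*.

Lovász, L., and S. Vempala (2007): "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures and Algorithms*, 30, 307–358.

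Miller, N., P. Resnick, and R. Zeckhauser (2005): "Eliciting Informative Feedback: The Peer-Prediction Method," *Management Science*, 51, 1359–1373. Section numbers refer to the version of June 2004.

Prékopa, A. (1973): "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Rahman, D. (2012): "But Who Will Monitor the Monitor?" *American Economic Review*, 102, 2767–2797.

Smith, L., P. N. Sørensen, and J. Tian (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.

Srinivasan, S., E. Karger, and Y. Chen (2023): "Self-Resolving Prediction Markets for Unverifiable Outcomes," arXiv:2306.04305.

Ye, S. (2026): "Incentivizing Work to Be Reviewed," arXiv:2607.02278.

## A Proofs

**Proof of Lemma 2:** The proof is a Laplace approximation that is uniform over all products of likelihoods.

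Identify the affine hull of $\Theta$ with $\mathbb R^d$. Choose $\rho>0$ so that the closed $3\rho$-neighborhood of $K$ lies in the interior of $\Theta$. A log-concave density is bounded, and it is positive and locally Lipschitz inside its support. Thus $p$ is bounded on $\Theta$, and on this neighborhood it is Lipschitz and bounded away from zero. Let $\Lambda=\prod_i\ell_i$, so that $\nu$ has density proportional to $p\Lambda$. We reduce $v_0$ as needed.

*The likelihood peaks near the mean.* Let $z$ maximize $\Lambda$ on the closed ball of radius $\rho$ around $m$. Let $U$ be the ball of radius $2\sqrt V\le\rho$ around $m$, so that $\nu(U)\ge3/4$. Since $\Lambda$ is log-concave, $\Lambda((q+z)/2)\ge\Lambda(q)$ for $q\in U$. A change of variables gives $\nu((U+z)/2)\ge\gamma$.

Every point of $(U+z)/2$ is at distance at least $|z-m|/2-\sqrt V$ from $m$. Chebyshev's inequality therefore implies

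$$|z-m|\le C\sqrt V.\tag{9}$$

For small $v_0$, the point $z$ is interior to the ball, and $\nabla\log\Lambda(z)=0$.

*Comparison with a normal density.* Put $x=q-z$ and write $\ell_i(q)=\ell_i(z)(1+u_i\cdot x)$. Then $\sum_iu_i=0$. Also $|u_i|\le1/(2\rho)$, since $\ell_i\ge0$ within distance $2\rho$ of $z$. Define

$$\phi(y)=y-\log(1+y),\qquad Q(x)=\sum_i(u_i\cdot x)^2 .$$

Up to normalization, the density of $\nu$ is

$$W(x)=\frac{p(z+x)}{p(z)}\exp\Big(-\sum_i\phi(u_i\cdot x)\Big).$$

If $\nu^-$ is obtained by deleting likelihood $j$, its density is proportional to

$$W^-(x)=\frac{p(z+x)}{p(z)}\exp\Big(-u_j\cdot x-\sum_{i\ne j}\phi(u_i\cdot x)\Big).$$

Both functions are zero outside $\Theta-z$, and $W=(1+u_j\cdot x)W^-$.

On $\Theta-z$ we have $-1\le u_i\cdot x\le1/\rho$, a range on which $\phi(y)\ge\gamma y^2$. Hence

$$W,\ W^-\le Ce^{-\gamma Q}\quad\text{everywhere.}\tag{10}$$

For $|y|\le1/2$ we have $|\phi(y)-y^2/2|\le|y|^3$. So for $|x|\le\rho$,

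$$\Big|\sum_i\phi(u_i\cdot x)-\frac{Q(x)}2\Big|\le\frac{|x|\,Q(x)}{2\rho},\qquad\text{and thus}\qquad W(x)\ge\gamma e^{-Q(x)}.\tag{11}$$

After reducing $\gamma$, it follows that on all of $\mathbb R^d$,

$$\big|W-e^{-Q/2}\big|+\big|W^--e^{-Q/2}\big|\le C|x|e^{-\gamma Q}.\tag{12}$$

For $|x|>\rho$, this follows from (10). For $|x|\le\rho$, it follows from (11) and the mean value theorem, because $p(z+x)/p(z)$ and $(1+u_j\cdot x)^{-1}$ are both $1+O(|x|)$. The extra factor $Q$ is absorbed by reducing $\gamma$.

*The normal density is narrow.* Write the eigenvalues of $Q$ as $\zeta_i^{-2}$, with $\zeta_i\in(0,\infty]$, and let $\zeta=\max_i\zeta_i$. Use coordinates in which $Q$ is diagonal. Integrating (10) over $[-2,2]^d$, which contains $\Theta-z$, gives

$$\int W\le C\prod_i\min\{1,\zeta_i\}.$$

Integrating (11) over the cube of half-side $\rho/\sqrt d$ gives

$$\int|x|^2W\ge\gamma\min\{1,\zeta^2\}\prod_i\min\{1,\zeta_i\}.$$

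Thus $E_\nu|x|^2\ge\gamma\min\{1,\zeta^2\}$. By (9), $E_\nu|x|^2\le CV$. For small $v_0$ we conclude that $\zeta^2\le CV$.

*Moments.* Let $P$ be a monomial of degree $n\le4$. By (12), its integrals against $W$ and $W^-$ differ from its integral against $e^{-Q/2}$ by at most

$$C\zeta^{n+1}\int e^{-Q/2}.$$

The case $n=0$ shows that both normalizing constants are within a factor $1+O(\zeta)$ of the normal one. Odd normal moments vanish. Under both $\nu$ and $\nu^-$, therefore, the first and second moments of $x$ are $O(\zeta^2)$, and its third and fourth moments are $O(\zeta^4)$. The central third and fourth moments are then $O(\zeta^4)=O(V^2)$. This proves (a), and it proves the same bounds for $\nu^-$.

For (b), let $m^-$ and $V^-$ be the mean and variance of $\nu^-$. The density of $\nu$ relative to $\nu^-$ is $1+u\cdot(q-m^-)$, where

$$u=\frac{u_j}{1+u_j\cdot(m^--z)} .$$

Since $|m^--z|=O(\zeta^2)$, we have $|u|\le1/\rho$ for small $v_0$. Hence $|m-m^-|\le|u|V^-\le CV$. Finally,

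$$V=V^-+u\cdot E_{\nu^-}\big[(q-m^-)|q-m^-|^2\big]-|m-m^-|^2=V^-+O(V^2).\qquad∎$$

**Proof of Lemma 3:** Let $\Gamma=\max p_1/\min p_1$. The density of a reachable belief is within a factor $\Gamma$ of a log-concave probability density, so their variances are also within a factor $\Gamma$. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The probability in the lemma is therefore at most $2\Gamma^{3/2}\epsilon_0$. Take $\epsilon_0=1/(8\Gamma^{3/2})$.

Now let $\nu'$ be the update of $\nu$ on signal $s$. We claim that $q_s\ge\epsilon_0m_s/4$ with $\nu$-probability at least $3/4$. If the standard deviation of $q_s$ is at most $m_s/4$, this follows from Chebyshev's inequality. Otherwise it follows from the first part with $z=0$.

Let $y$ be a coordinate of $q$ with $\operatorname{Var}_\nu y\ge V(\nu)/M$, and let $z=E_{\nu'}y$. With $\nu$-probability at least $1/2$, both $q_s\ge\epsilon_0m_s/4$ and $(y-z)^2\ge\epsilon_0^2V(\nu)/M$. So

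$$V(\nu')\ \ge\ E_\nu\Big[\frac{q_s}{m_s}(y-z)^2\Big]\ \ge\ \frac{\epsilon_0^3}{8M}V(\nu).\qquad∎$$

**Proof of Proposition 3:** Let the support lie in $[\eta,1-\eta]$ with $\eta>0$.

Suppose the support is an interval and someone works in a pure-strategy equilibrium with bounded stakes. Every worker files different reports after the two signals, since otherwise she would not work. Her likelihood is therefore $t$ or $1-t$.

Lemma 1 and the construction of the infinite chain in Proposition 1 require only that nonzero likelihoods be almost surely positive, which holds here. They give active records with unboundedly many such factors and with variances bounded away from zero. Pass to a subsequence along which the share of factors equal to $t$ converges to some $y$. The average log-likelihood then converges uniformly on the support to

$$y\log t+(1-y)\log(1-t).$$

This function is strictly concave, so it has a unique maximizer on the interval. Every neighborhood of that point has positive prior probability. The beliefs therefore concentrate there, which contradicts the bound on their variances.

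Conversely, suppose the prior puts no mass on $(\alpha,\beta)$ and positive mass on each side. Let $O$ be the public odds of $t\ge\beta$ against $t\le\alpha$. An honest report of $h$ multiplies $O$ by a factor in $[1,1/\eta]$, and one of $l$ multiplies it by a factor in $[\eta,1]$. Choose $\Omega\ge1/\eta$ so that the prior odds lie in $[1/\Omega,\Omega]$. Let raters work and report honestly until $O$ first leaves this range, and pay nothing to later raters. Within the range,

$$\operatorname{Var}(t)\ \ge\ v=\frac{(\beta-\alpha)^2\,\Omega}{(1+\Omega)^2}.$$

If $O\le1$, a report of $h$ keeps the odds in range, so the next rater will work. For that report, pay $B$ if the next report is also $h$ and zero otherwise. For a report of $l$, pay the constant $B\,E[t]$, computed at the current belief. Other reports earn zero. Honesty is strictly optimal, and working is worth $B\operatorname{Var}(t)$. If $O>1$, exchange the roles of $h$ and $l$. Any $B>c/v$ gives the required equilibrium. ∎

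**Proof of Proposition 4:** Consider a worker whose public belief has precision $\theta$. Suppose her transfer can be written as a function of her report, $j$ signals that she has not seen, and independent randomness.

Compare honest work with a blind report drawn from the marginal distribution of her signal. These induce, respectively, the joint law of her signal and the $j$ others, and the product of its two marginals. Subtracting a function of her report from the transfer does not affect the comparison. We may thus assume that the transfer has second moment at most $B^2$ under the product law. By Cauchy–Schwarz, her gain is at most $B\chi$, where $\chi^2$ is the chi-square divergence of the joint law from the product law.

For $j\ge1$, the dependence runs through the average of the $j$ signals. Its squared correlation with her own signal is $\varrho^2=j/((\theta+1)(\theta+j))$. Hence

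$$\chi^2=\frac{\varrho^2}{1-\varrho^2}=\frac{j}{\theta(\theta+j+1)}.$$

The last expression also holds for $j=0$, and it becomes $1/\theta$ for $j=\infty$. Since working requires $c\le B\chi$, every worker faces $\theta\le R^2$.

If anyone works, there is consequently a largest number $n^*$ of published signals that a worker sees with positive probability. Consider such a worker. Almost surely, no further signal is published before any later worker acts. The backlog then allows at most $k$ other workers whose signals she has not seen. This remains true after her blind deviation, because the two laws of her report and the quality have the same null sets.

We may therefore take $j=k$, and we obtain $\theta_0+n^*\le\sqrt k\,R$. This is impossible if $k=0$. In general, the total number of workers is at most $n^*+k+1\le\sqrt k\,R+k+1$. ∎
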